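# Sufficient Dimension Rates: A Direct-Sum Theorem for Dot-Product Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimensionality reduction (SDR) describes the dependence between two variables by the dot product of $d$ features of each. We ask how many features are needed when the variables are long strings and the features are arbitrary real functions of the entire strings. For strictly positive graphical models with bounded alphabets, degrees and interactions, we prove that the information lost by the best $d$ features is at least a constant times the least-squares error of the best $d$-feature fit to the logarithm of the table. The constant does not depend on the length of the strings. For independent letter pairs the reverse inequality also holds.

In particular, consider $n$ copies of a positive finite table whose doubly centered logarithm has rank $r$. The loss is then of order $rn-d$ for every $n$ and every $d\le rn$, with constants depending on the table. Counting features per letter gives a concave information curve over fractional dimensions, which first reaches the full mutual information at $r$. The same threshold holds operationally. With real-valued encoders fixed before a random database is drawn, retrieval by the largest dot product attains the Shannon rate if and only if at least $r$ features per letter are allowed.

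**Keywords:** Feature Extraction, Mutual Information, I-projection, Direct Sum, Softmax Bottleneck, Retrieval.

## 1. Introduction

A common way to model two dependent variables is to map each to a vector and to score a pair by a dot product. Association models (Goodman, 1985), softmax output layers and dense retrieval systems all have this form. Globerson and Tishby (2003) gave it an information theoretic basis. They defined the information in the measurement of $d$ feature expectations, and showed that maximizing it is equivalent to fitting a low-rank exponential model in KL divergence.

Their discussion raises two further questions. One is whether dimension can be made a continuous quantity, as complexity is in the information bottleneck (Tishby et al., 1999). The other is what the features achieve when their dot product serves as a channel decoder. Information theory usually approaches such questions by encoding long blocks and counting the resource per letter. Here we do this with dimension as the resource.

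The difficulty is the converse. A real feature has unlimited capacity, and a single one can encode a whole string, so counting bits gives no bound. Linear algebra rules out an *exact* representation with too few features. But the table of a block has exponentially small entries, and a model may be wrong on most of them while losing little information. Nor is the problem additive: block features can do strictly better than features of separate letters (Section 7.1).

We prove that, for strictly positive finite tables, block features reduce the loss by at most a factor that depends on the table and not on the block length. The lower bound extends to positive graphical models with bounded local structure, with no assumption of weak dependence or decay of correlations. For positive memoryless sources we also prove a corresponding converse for retrieval, where only the order of the scores matters.

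Section 2 formulates the problem, and Section 3 states the two theorems and proves their easy directions. Section 4 shows that the spectrum of the log-table can be seen from the neighborhood of any one string. Section 5 converts this into a loss of information by means of an I-projection. Section 6 treats retrieval. We end with examples and a comparison with earlier work.

## 2. Problem Formulation

As a first example, let $x$ consist of $n$ fair bits and let $y$ be a noisy copy. The $n$ bits, used as features, retain all the information. Can $0.99n$ well-chosen functions of $x$ retain all but a vanishing fraction of it? We will see that they cannot.

All alphabets are finite and logarithms are natural. We write $\langle f\rangle_p$ for expectation, $I[p]$ for mutual information, and $u_\pm=\max(\pm u,0)$. For a vector-valued function, $\operatorname{Var}f=\langle|f-\langle f\rangle|^2\rangle$.

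Given features $\phi(x)\in\mathbb R^d$, let $\mathcal P(\phi,p)$ be the set of joint distributions with the same marginals as $p$ and the same conditional expectation of $\phi$ given each $y$. The information captured by $d$ features is

$$I_d(p)=\sup_\phi\ \min_{\tilde p\in\mathcal P(\phi,p)}I[\tilde p].$$

Let $\mathcal F_d$ be the class of functions $\phi(x)\cdot\psi(y)+A(x)+B(y)$, where $\phi$ and $\psi$ take values in $\mathbb R^d$. By the duality of Globerson and Tishby (2003, Section 3), the lost information is

$$\Delta_d(p)\equiv I[p]-I_d(p)=\inf\{D_{KL}[p|q]:\ q\text{ a distribution},\ \log q\in\mathcal F_d\}.\tag{1}$$

For positive $p$ we compare this with the least-squares error under the uniform distribution,

$$\tau_d(p)\equiv\min_{F\in\mathcal F_d}\big\langle(\log p-F)^2\big\rangle_{\rm unif}=\sum_{j>d}\sigma_j^2 .\tag{2}$$

Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\log p$ after its rows and columns are centered, viewed as a kernel between the uniform $L^2$ spaces (Eckart and Young, 1936).

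**Local sources.** Let $x$ and $y$ be strings. We call $p(x,y)\propto\exp\sum_aV_a(x,y)$ *$\kappa$-local* if:

- every letter takes at most $\kappa$ values and occurs in at most $\kappa$ terms;
- every term $V_a$ involves at most $\kappa$ letters and satisfies $|V_a|\le\kappa$.

The memoryless source $p^n$ formed from a positive table is $\kappa$-local for any $\kappa\ge2$ that bounds the alphabet sizes and $|\log p|$. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

**Fractional dimension.** For a table $p$ and a real $\delta\ge0$, define

$$\mathcal I(\delta)=\lim_{n\to\infty}\frac1n I_{\lfloor\delta n\rfloor}(p^n).$$

**Retrieval.** First fix encoders $\phi$ and $\psi$ that map strings of length $n$ into $\mathbb R^{d_n}$. Then draw $M=\lceil e^{nR}\rceil$ items independently from $p^n(x)$. One item, chosen uniformly, generates a query $y$ through $p^n(y|x)$. The decoder returns the item with the largest $\phi(x)\cdot\psi(y)$, breaking ties uniformly.

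Let $\mathcal R(\delta)$ be the supremum of the rates $R$ for which the error probability can tend to zero with $\limsup d_n/n\le\delta$. For an unrestricted decoder the supremum is $I[p]$ (Willems et al., 2003).

## 3. The Nature of the Information Curve

Our first result compares the two losses.

**Theorem 1** *For every $\kappa$-local source and every $d\ge0$,*

$$\Delta_d(p)\ge c\,\tau_d(p).$$

*If the source consists of independent letter pairs $(x_i,y_i)$, then also $\Delta_d(p)\le\frac{\kappa^2}{2}\tau_d(p)$.*

For independent pairs, the centered log-table is the sum of the centered log-tables of the pairs. Singular functions belonging to different pairs are orthogonal, so the singular values are pooled. Thus if a positive table has nonzero singular values $\sigma_1,\ldots,\sigma_r$, then

$$c\,\sigma_r^2\,(rn-d)\le\Delta_d(p^n)\le\frac{\kappa^2}{2}\sigma_1^2\,(rn-d)\qquad(0\le d\le rn).$$

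Moreover, $\tau_{\lfloor\delta n\rfloor}(p^n)/n$ converges to

$$T(\delta)=\int_{\min(\delta,r)}^r\sigma_{\lceil u\rceil}^2\,du .$$

**Theorem 2** *Let $p$ be a strictly positive finite table. The limit $\mathcal I(\delta)$ exists and is nondecreasing and concave. For every $\delta\ge0$,*

$$I[p]-\frac{\kappa^2}{2}T(\delta)\ \le\ \mathcal I(\delta)\ \le\ \mathcal R(\delta)\ \le\ I[p]-c\,T(\delta).$$

*In particular, each of $\mathcal I(\delta)$ and $\mathcal R(\delta)$ equals $I[p]$ if and only if $\delta\ge r$.*

Neither theorem restricts the norm, precision or computational complexity of the features. We begin with the easy directions.

**Proof of the upper bound in Theorem 1:** Keep the $d$ largest pooled singular components. Let $R_i$ be the discarded part of $\log p_i$, and set $q_i\propto p_ie^{-R_i}$. Hoeffding's lemma gives

$$D_{KL}[p_i|q_i]=\log\langle e^{-R_i}\rangle_{p_i}+\langle R_i\rangle_{p_i}\le\tfrac12\max R_i^2\le\tfrac{\kappa^2}{2}\langle R_i^2\rangle_{\rm unif}.$$

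The logarithm of $\prod_iq_i$ lies in $\mathcal F_d$. Summing over $i$ proves the bound. ∎

**Proof of Theorem 2, except its last inequality:** Products of models show that $I_{d+d'}(p\otimes p')\ge I_d(p)+I_{d'}(p')$. Fekete's lemma gives the limit, and time sharing gives concavity. The first inequality follows from the bound just proved.

For the second, fix a block length $m$ and a model $q$ with at most $\delta m$ features. Put

$$F=\log\frac{q(x,y)}{p^m(x)p^m(y)},\qquad R_0=I[p]-\frac1mD_{KL}[p^m|q].$$

Score a pair of strings by the sum of $F$ over $\lfloor n/m\rfloor$ blocks. The terms in $y$ alone do not affect the ranking, and those in $x$ alone need one extra coordinate in total.

Let $R<R'<R_0$. By the law of large numbers, the correct item scores above $nR'$ with probability tending to one. Since $e^F$ has mean one on independent pairs, each wrong item does so with probability at most $e^{-nR'}$. A union bound shows that $R$ is achievable. Now optimize over $q$ and $m$. ∎

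## 4. The Local Structure of a Source

Call a distribution on strings *regular* if its letters are independent and each value of each letter has probability at least $\beta$. The constant $\beta=\beta(\kappa)\le1/\kappa$ is fixed by the next proposition, which uses the auxiliary-variable idea of Wyner (1975) and Edwards and Sokal (1988).

**Proposition 1** *A $\kappa$-local source is a finite mixture of distributions $\mu(x)\nu(y)$ with $\mu$ and $\nu$ regular.*

**Proof:** Consider the matrix with entries $\prod_i(\epsilon+1\{z_i=w_i\})$, indexed by configurations $z,w$ of the letters in $V_a$. Its size is bounded, and it tends to the identity as $\epsilon\to0$. For a small $\epsilon=\epsilon(\kappa)$, its inverse therefore maps $e^{V_a}$ to a positive vector $\lambda_a$. That is,

$$e^{V_a(z)}=\sum_w\lambda_a(w)\prod_i(\epsilon+1\{z_i=w_i\}).$$

Multiply these identities over $a$ and expand. Each summand factors over the letters, and each letter carries at most $\kappa$ factors from $[\epsilon,1+\epsilon]$. We may take $\beta=\kappa^{-1}(\epsilon/(1+\epsilon))^\kappa$. ∎

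For the rest of this section, fix regular $\mu$ and $\nu$.

### 4.1 The Spectrum Seen from One String

A *block* is a single position of $y$, or a nonempty set of positions of $y$ that occur together in some term. Each block meets at most $C$ blocks. A function of $y$ is *local* if it is a sum of functions that each depend on one block. Blocks and local functions of $x$ are defined in the same way.

A *move* $(S,\alpha)$ overwrites the block $S$ with the configuration $\alpha$. We denote the result by $y^{S\alpha}$, and define

$$(\mathcal Nf)(y)=\sum_{S,\alpha}\nu(\alpha)\,[f(y)-f(y^{S\alpha})].$$

Let $f=\sum_Uf_U$ be the orthogonal (Efron–Stein) decomposition under $\nu$. If $f$ is local, then $f_U=0$ unless $U$ is empty or a block. The operator $\mathcal N$ multiplies $f_U$ by the number of blocks that meet $U$. Its eigenvalues on centered local functions therefore lie in $[1,C]$.

**Proposition 2** *For a local function $f$ with values in a Euclidean space, and for every string $y$,*

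$$c\operatorname{Var}_\nu f\le\sum_{S,\alpha}|f(y^{S\alpha})-f(y)|^2\le C\operatorname{Var}_\nu f .$$

*In particular, the variances of $f$ under $\nu$ and under the uniform distribution are comparable.*

**Proof:** Möbius inversion around $y$ gives $f(y')=f(y)+\sum_Sm_S(y'_S)$, where

$$m_S(\alpha)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,[f(y^{U\alpha_U})-f(y)].$$

Only blocks $S$ contribute, because $f$ is local. Each $m_S$ shares letters with at most $C$ others. Hence $\operatorname{Var}_\nu f\le C\sum_S\max|m_S|^2$, which gives the first inequality.

The difference $f(y^{S\alpha})-f(y)$ depends on at most $C$ letters of $y$. Its squared norm at any point is thus at most $\beta^{-C}$ times its mean under $\nu$. Also $\nu(\alpha)\ge\beta^\kappa$. The middle expression is therefore at most $C\langle f\cdot\mathcal Nf\rangle_\nu\le C\operatorname{Var}_\nu f$. The last assertion follows because the middle expression does not involve $\nu$. ∎

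Let $t(x,y)$ be $-\log p$ with its rows and columns centered under $\mu$ and $\nu$. Let $\tilde t=\mathcal N^{-1}t$, with $\mathcal N$ acting on $y$. Both are sums of terms bounded by $C$ that involve the same letters as the $V_a$. For a memoryless source, $\tilde t=t$.

For each $y$ define a vector indexed by the moves:

$$Z_y(x)=\big(\tilde t(x,y^{S\alpha})-\tilde t(x,y)\big)_{S,\alpha}.$$

Each coordinate is a local function of $x$, is bounded by $C$, and involves at most $C$ letters. Each letter of $x$ is involved in at most $C$ coordinates.

**Proposition 3** *If $P$ is an orthogonal projection whose kernel has dimension at most $d$, then $\operatorname{Var}_\mu(PZ_y)\ge c\,\tau_d$ for every $y$.*

**Proof:** The coordinates of $(1-P)Z_y$ span a space $\Phi$ of local functions of $x$, with $\dim\Phi\le d$. On the local functions of $x$, define the Euclidean seminorm

$$|f|_\mu^2=\min_{\varphi\in\Phi}\operatorname{Var}_\mu(f-\varphi).$$

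Then

$$\operatorname{Var}_\mu(PZ_y)\ge\sum_{S,\alpha}|\tilde t(\cdot,y^{S\alpha})-\tilde t(\cdot,y)|_\mu^2 .$$

Regard $y'\mapsto\tilde t(\cdot,y')$ as a local function with values in the Euclidean quotient space of this seminorm. By Proposition 2 and the bounds on $\mathcal N$, the right side is at least $c\operatorname{Var}_\nu t$. Constants have seminorm zero, so this equals $c\operatorname{Var}_\nu\log p$.

Proposition 2 lets us replace $\nu$ by the uniform distribution. Applied to functions of $x$, it also lets us replace $|\cdot|_\mu$ by $|\cdot|_{\rm unif}$. With $A(x)$ the uniform average of $\log p(x,\cdot)$, we obtain the lower bound

$$c\,\Big\langle\min_{\varphi\in\Phi,\ b\in\mathbb R}\big\langle(\log p(x,y')-A(x)-\varphi(x)-b)^2\big\rangle_x\Big\rangle_{y'},$$

where both averages are uniform. By Equation 2 this is at least $c\,\tau_d$. ∎

### 4.2 A Robust Distance from Subspaces

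KL divergence penalizes large negative log-ratios only linearly. We therefore need a version of Proposition 3 for the Huber function

$$h(w)=\max_{|\xi|\le1}\ (\xi w-\xi^2/2).$$

This function is 1-Lipschitz, and $|w|\le h(w)+\frac12$. For real $k\ge2$,

$$e^w\ge(1+w/k)_+^k\ge(1+w/2)_+^2\ge1+w+\tfrac12h(w).\tag{3}$$

We must also allow the distribution of $x$ to change. Three known inequalities will be used. In the first two, $g$ is a standard Gaussian vector.

- **Šidák (1967).** For any vectors $b_j$, $\Pr(|b_j\cdot g|\le1\text{ for all }j)\ge\prod_j\Pr(|b_j\cdot g|\le1)$.
- **Talagrand (1996).** The Gaussian transportation inequality gives $\langle\operatorname{dist}(g,E)^2\rangle\le-2\log\Pr(g\in E)$ for every closed set $E$.
- **Marton (1996).** For a product distribution $\mu$ and any $Q$, there is a coupling of $X\sim\mu$ and $X'\sim Q$ with $\big\langle\sum_i\Pr(X_i\ne X_i'\mid X)^2\big\rangle\le2D_{KL}[Q|\mu]$.

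See Boucheron et al. (2013) for the last two, and for the Efron–Stein and bounded differences inequalities.

Fix $s_0=s_0(\kappa)\in(0,\frac12]$ so small that every coordinate of $s_0Z_y$ lies in $[-\frac12,\frac12]$, and changing one letter of $x$ moves $s_0Z_y$ by at most $\frac15$.

**Proposition 4** *Let $0<s\le s_0$, and let $v(x)$ take values in an affine subspace of dimension at most $d$. For every $y$ and every distribution $Q$ on $x$,*

$$\Big\langle\sum_{S,\alpha}h\big((sZ_y+v)_{S\alpha}\big)\Big\rangle_Q\ge c\,s^2\tau_d-C\,D_{KL}[Q|\mu].$$

**Proof:** Write the affine subspace as $v_0+L$. Let $P$ project onto $L^\perp$, and let $K$ be the set of vectors in $L^\perp$ with all coordinates in $[-1,1]$. Define

$$H(z)=\max_{\xi\in K}\ (\xi\cdot z-|\xi|^2/2)=\tfrac12|Pz|^2-\tfrac12\operatorname{dist}(Pz,K)^2 .$$

The function $H$ is even, convex and nonnegative. The sum in the proposition is at least $H(sZ_y+v_0)$. We bound the mean of this quantity in three steps.

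*Step 1: random signs.* Let $a_i$ be orthogonal vectors of length at most $\frac15$, and let $\epsilon_i$ be independent uniform signs. We claim that

$$\Big\langle H\Big(\sum_i\epsilon_ia_i\Big)\Big\rangle\ge\frac14\sum_i|Pa_i|^2 .\tag{4}$$

Let $J$ have columns $Pa_i$, so that its operator norm is at most $\frac15$. Put $J'=\sqrt{\pi/2}\,J$ and $E=\{g:J'g\in K\}$. The rows $b_j$ of $J'$ satisfy $|b_j|^2\le\frac12$. The inequalities of Šidák and Chebyshev give

$$\Pr(g\in E)\ge\prod_j(1-|b_j|^2)\ge\exp(-2\|J'\|_F^2).$$

Given the signs $\epsilon$ of $g$, the conditional mean of $J'g$ is $J\epsilon$. The inequalities of Jensen and Talagrand now give

$$\langle\operatorname{dist}(J\epsilon,K)^2\rangle\le\|J'\|^2\langle\operatorname{dist}(g,E)^2\rangle\le\pi^2\|J\|^2\|J\|_F^2\le\tfrac12\|J\|_F^2 .$$

Since $\langle|J\epsilon|^2\rangle=\|J\|_F^2$, Equation 4 follows.

*Step 2: additive functions.* Let $W(x)=w_0+\sum_iW_i(x_i)$. Suppose the ranges of the $W_i$ lie in mutually orthogonal subspaces and have diameter at most $\frac15$. We claim that

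$$\langle H(W)\rangle_Q\ge\frac1{16}\sum_i\operatorname{Var}_\mu(PW_i)-D_{KL}[Q|\mu].\tag{5}$$

Put $\bar H=\langle H(W)\rangle_\mu$, and let $W'$ be an independent copy of $W$ under $\mu$. The differences $W_i-W_i'$ are independent and symmetric. Convexity, evenness and Equation 4 give

$$\bar H\ge\big\langle H\big((W-W')/2\big)\big\rangle\ge\frac18\sum_i\operatorname{Var}_\mu(PW_i).$$

Now take Marton's coupling $(X,X')$. Let $\xi$ attain the maximum in $H(W(X))$, and let $\xi_i$ be its component in the $i$th subspace. Shrinking $\xi$ cannot improve the objective, so $\xi\cdot W(X)\ge|\xi|^2$ and hence $|\xi|^2\le2H(W(X))$. Using the same $\xi$ at $X'$ gives

$$H(W(X'))\ge H(W(X))-\frac15\sum_i|\xi_i|\,1\{X_i\ne X'_i\}.$$

By Cauchy–Schwarz, the subtracted term has mean at most

$$\tfrac25\sqrt{\bar H\,D_{KL}[Q|\mu]}\le\tfrac12\bar H+D_{KL}[Q|\mu].$$

This proves Equation 5.

*Step 3: overlapping letters.* Take $W=sZ_y+v_0$. Call two positions of $x$ adjacent if some coordinate of $W$ involves both. This graph has bounded degree, so it has a proper coloring with at most $C$ colors.

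Let $\omega_i(x)$ be the variance of $PW$ when only $x_i$ is resampled from $\mu$. It lies in $[0,1]$ and depends only on the letters adjacent to $i$.

Once the letters outside one color class are fixed, $W$ has the form required in Step 2. Apply Equation 5 conditionally, use the chain rule for divergence, and average over the colors. This gives

$$\langle H(W)\rangle_Q\ge c\sum_i\langle\omega_i\rangle_Q-D_{KL}[Q|\mu].$$

Next divide the $\omega_i$ into at most $C$ families, so that the members of one family depend on disjoint sets of letters. We have $e^{-u}\le1-u/2$ on $[0,1]$. For sums over one family, the variational formula for divergence therefore gives

$$\sum_i\langle\omega_i\rangle_Q\ge-\log\big\langle e^{-\sum_i\omega_i}\big\rangle_\mu-D_{KL}[Q|\mu]\ge\frac12\sum_i\langle\omega_i\rangle_\mu-D_{KL}[Q|\mu].$$

Add these inequalities over the families. Finally, the Efron–Stein inequality and Proposition 3 give $\sum_i\langle\omega_i\rangle_\mu\ge\operatorname{Var}_\mu(PW)\ge cs^2\tau_d$. ∎

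## 5. An I-projection Argument

Within each component of the mixture, we now construct a dependence that the features cannot detect. Its effect on the log-likelihood of the source will exceed its cost in information.

**Proposition 5** *For regular $\mu,\nu$ and any $\phi(x)\in\mathbb R^d$, there is a $Q\in\mathcal P(\phi,\mu\nu)$ with*

$$\langle t\rangle_Q-I[Q]\ge c\,\tau_d .$$

**Proof:** Let $Q$ be the I-projection onto $\mathcal P(\phi,\mu\nu)$ of the distribution proportional to $\mu\nu e^{s_0\tilde t}$. This linear family contains the positive distribution $\mu\nu$. Hence $Q$ is positive and has exponential form (Csiszár, 1975):

$$Q_y(x)\equiv Q(x|y)=\mu(x)\exp\big(s_0\tilde t(x,y)+\phi(x)\cdot\lambda(y)+a(x)+b(y)\big).$$

Consider the following discrete analogue of the trace of the Fisher information:

$$\Gamma=\sum_y\nu(y)\sum_{S,\alpha}\nu(\alpha)\,D_{KL}[Q_y|Q_{y^{S\alpha}}].$$

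We estimate it in three ways.

First, every $Q_y$ gives $\phi$ the same mean $\langle\phi\rangle_\mu$. The multipliers therefore contribute to each divergence only a difference of two values of the function $\langle\phi\rangle_\mu\cdot\lambda+b$. These differences average to zero, since resampling a block preserves $\nu$. Thus

$$\Gamma=s_0\langle\mathcal N\tilde t\rangle_Q=s_0\langle t\rangle_Q .\tag{6}$$

Second, the letters of $Y$ are independent under $Q$, so $I(X;Y)\le\sum_jI(X;Y_j|Y_{-j})$. By convexity of divergence, the $j$th term is at most the contribution of the block $\{j\}$ to $\Gamma$. Hence

$$I[Q]\le\Gamma .\tag{7}$$

Third, fix $y$. The vector of log-ratios $w_{S\alpha}=\log(Q_{y^{S\alpha}}/Q_y)$ equals $s_0Z_y+v$, where $v(x)$ is an affine function of $\phi(x)$. Equation 3 gives

$$D_{KL}[Q_y|Q_{y^{S\alpha}}]=\langle e^{w_{S\alpha}}-1-w_{S\alpha}\rangle_{Q_y}\ge\tfrac12\langle h(w_{S\alpha})\rangle_{Q_y}.$$

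Use $\nu(\alpha)\ge\beta^\kappa$, apply Proposition 4, and average over $y$. Since $\langle D_{KL}[Q_y|\mu]\rangle_\nu=I[Q]$, we obtain

$$\Gamma\ge c\,\tau_d-C\,I[Q].$$

Together with Equation 7, this gives $\Gamma\ge c\,\tau_d$. Equations 6 and 7 then give $\langle t\rangle_Q-I[Q]\ge(1/s_0-1)\Gamma\ge\Gamma$. ∎

**Proof of the lower bound in Theorem 1:** Let $q$ be a distribution with $\log q=\phi\cdot\psi+A+B$, and put $\ell=\log(q/p)$. For each component $\mu\nu$ in Proposition 1, take $Q$ from Proposition 5.

The constraints defining $\mathcal P(\phi,\mu\nu)$ give $\langle\log q\rangle_Q=\langle\log q\rangle_{\mu\nu}$. Consequently $\langle\ell\rangle_Q=\langle\ell\rangle_{\mu\nu}+\langle t\rangle_Q$. The variational formula now gives

$$\log\langle e^\ell\rangle_{\mu\nu}\ge\langle\ell\rangle_Q-I[Q]\ge\langle\ell\rangle_{\mu\nu}+c\,\tau_d .$$

Average over the components. By Jensen's inequality, the left side averages to at most $\log\langle e^\ell\rangle_p=0$. The right side averages to $-D_{KL}[p|q]+c\,\tau_d$. ∎

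## 6. Application to Retrieval

Theorem 1 does not by itself bound the retrieval rate, because scores that rank well may be poor log-likelihoods. We show that a reliable ranking has a useful margin after rescaling. We then repeat the argument of Section 5 with a high power in place of the exponential.

### 6.1 From Signs to a Margin

We use the radial isotropy theorem (Barthe, 1998; Dümbgen and Tyler, 2005; compare Forster, 2002). Let $\phi$ be a finitely supported nonzero random vector in a Euclidean space $V$. Suppose every proper nonzero subspace $V'$ has probability less than $\dim V'/\dim V$. The theorem provides an invertible map $\Lambda$ such that $\Lambda\phi/|\Lambda\phi|$ has second moment matrix $\mathrm{Id}/\dim V$.

**Proposition 6** *Let $F(x,y)$ have rank at most $d$. Let $\mu,\nu$ be any positive distributions with $\mu\nu(F\le0)\le\epsilon\le\frac1{12}$, and put $\eta=e^{-96d\epsilon}/(32d)$. There is a compact convex set $\mathcal U$ of functions of $x$, spanning at most $d$ dimensions, such that:*

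1. *every $u\in\mathcal U$ satisfies $|u|\le1$ and $\langle u_+\rangle_\mu\ge\eta$;*
2. *for a set of $y$ of $\nu$-probability at least $\eta$, some $u\in\mathcal U$ is positive only where $F(\cdot,y)$ is positive.*

**Proof:** Put $\chi=1\{F\le0\}$ and $N=96d$. Let the distributions $\mu',\nu'$ minimize

$$N\langle\chi\rangle_{\mu'\nu'}+D_{KL}[\mu'|\mu]+D_{KL}[\nu'|\nu].$$

The minimum is at most $N\epsilon$. Unmarked averages in this proof are taken under $\mu'\nu'$. Let $\chi_1(x)$ and $\chi_2(y)$ be the row and column means of $\chi$, and let $\bar\chi\le\epsilon$ be its mean.

Optimality in $\mu'$ gives $\mu'=\mu e^{-N\chi_1}/z$, where $-\log z=N\bar\chi+D_{KL}[\mu'|\mu]\le N\epsilon$. Therefore

$$\mu'\le e^{N(\epsilon-\chi_1)}\mu,\qquad\langle(\chi_1-\epsilon)_+\rangle\le\frac1N\langle e^{N(\chi_1-\epsilon)}\rangle\le\frac1N.\tag{8}$$

The same bounds hold for $\nu'$ and $\chi_2$.

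For centered functions $a(x)$ and $b(y)$, perturb the minimizer to $\mu'(1+\theta a)$ and $\nu'(1\pm\theta b)$. The second-order condition is

$$|\langle\chi ab\rangle|\le\frac{\langle a^2\rangle+\langle b^2\rangle}{2N}.$$

Summing over coordinates, we find that every $G=\hat\phi(x)\cdot\hat\psi(y)$ with $|\hat\phi|,|\hat\psi|\le1$ satisfies

$$|\langle(\chi-\chi_1-\chi_2+\bar\chi)\,G\rangle|\le1/N .\tag{9}$$

We now choose $G$. Factor $F=\phi\cdot\psi$ in $\mathbb R^d$, and keep only the rows with $\chi_1\le\frac12$. These have $\phi(x)\ne0$ and total $\mu'$-mass at least $\frac12$. Among nonzero subspaces, take a minimal $V$ that maximizes the kept mass in $V$ divided by $\dim V$. This ratio is at least $1/(2d)$, and the radial isotropy theorem applies to the kept rows in $V$.

Set $\hat\phi=\Lambda\phi/|\Lambda\phi|$ on these rows and $\hat\phi=0$ elsewhere. Let $\hat\psi$ be the unit vector along $\Lambda^{-T}\operatorname{proj}_V\psi$, or zero if that vector vanishes. Each entry of $G$ is then a nonnegative multiple of the corresponding entry of $F$. Any one kept row in $V$ shows that $\nu'(\hat\psi\ne0)\ge\frac12$. Hence

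$$\langle|G|\rangle\ge\langle G^2\rangle\ge\frac1{4d}.$$

Equations 8 and 9 give $\langle G_-\rangle=-\langle\chi G\rangle\le3/N+3\epsilon\langle|G|\rangle$. It follows that

$$\langle G\rangle=\langle|G|\rangle-2\langle G_-\rangle\ge\frac12\langle|G|\rangle-\frac6N\ge\frac1{16d}.$$

Let $\mathcal U$ consist of the functions $u=\hat\phi\cdot\xi$ with $|\xi|\le1$ and $\langle u\rangle_{\mu'}\ge1/(32d)$. Since $G\le1$, we have $G(\cdot,y)\in\mathcal U$ with $\nu'$-probability at least $1/(32d)$. Both claims follow from $\mu'\le e^{N\epsilon}\mu$ and $\nu'\le e^{N\epsilon}\nu$. ∎

### 6.2 From a Margin to False Matches

From here on the source is $p^n$. Its blocks are single letters, and $\tilde t=t$ is a sum of $n$ bounded, doubly centered terms.

**Proposition 7** *Let $\mu,\nu$ be regular and let $\eta=e^{-o(n)}\le1$. Let $\mathcal U$ be a nonempty compact convex set of functions, spanning at most $d$ dimensions, whose members satisfy $|u|\le1$ and $\langle u_+\rangle_\mu\ge\eta$. Then, for all $y$ outside a set of $\nu$-probability at most $\eta/2$, every $u\in\mathcal U$ satisfies*

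$$\big\langle1\{u>0\}\,e^{t(\cdot,y)}\big\rangle_\mu\ge\exp\big(c\,\tau_d(p^n)-o(n)\big).$$

*The $o(n)$ term depends only on $\kappa$, $n$ and $\eta$.*

**Proof:** Choose $k=\max\big(12,\sqrt{n/\log(2/\eta)}\,\big)$. Then $n/k$ and $k\log(1/\eta)$ are both $o(n)$. For $0<s\le s_0$, define

$$f(s,y)=\min_{u\in\mathcal U}\log\big\langle u_+^k\,e^{st(\cdot,y)}\big\rangle_\mu,\qquad\bar f(s)=\langle f(s,y)\rangle_\nu .$$

Hölder's inequality gives

$$f(s,y)\ge k\log\eta-(k-1)\log\big\langle e^{-st(\cdot,y)/(k-1)}\big\rangle_\mu .$$

Average over $y$, using Jensen's inequality and then Hoeffding's lemma for each fixed $x$. We obtain

$$\bar f(s)\ge k\log\eta-\frac{Cn}{k-1}=-o(n).\tag{10}$$

Fix $s$, and choose a minimizer $u_y$ for each $y$. Define

$$Q_y=\mu\,(u_y)_+^k\,e^{st(\cdot,y)-f(s,y)},\qquad\Gamma(s)=s\sum_y\nu(y)\langle t(\cdot,y)\rangle_{Q_y}.$$

Since $u_y\le1$, Equation 10 gives

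$$\langle D_{KL}[Q_y|\mu]\rangle_\nu\le\Gamma(s)-\bar f(s)\le\Gamma(s)+o(n).\tag{11}$$

Consider a move from $y$ to $y'$. On the support of $Q_y$, put

$$\zeta=s[t(\cdot,y')-t(\cdot,y)]-[f(s,y')-f(s,y)],\qquad v=k\,(u_{y'}/u_y-1).$$

By the choice of $s_0$, each of the two terms in $\zeta$ is at most $\frac12$ in absolute value. Differentiating the minimized expression from $u_y$ toward $u_{y'}$ gives $\langle v\rangle_{Q_y}\ge0$.

Define $w$ by $1+w/k=(1+v/k)e^{\zeta/k}$. The normalization of $Q_{y'}$ and Equation 3 give

$$1\ge\langle(1+w/k)_+^k\rangle_{Q_y}\ge1+\langle w+\tfrac12h(w)\rangle_{Q_y}.$$

Also,

$$|w-(v+\zeta)|\le\frac{2|v|+1}{k}\le\frac{2h(v+\zeta)+4}{k}.$$

Since $h$ is 1-Lipschitz and $k\ge12$, these three inequalities imply

$$-\langle\zeta\rangle_{Q_y}\ge\frac14\langle h(v+\zeta)\rangle_{Q_y}-\frac6k .$$

Sum over the moves with weights $\nu(\alpha)$, and average over $y$. As in Equation 6, the differences of $f$ cancel and the left side becomes $\Gamma(s)$.

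For fixed $y$, the vector of the functions $v+\zeta$ is $sZ_y$ plus an affine function of $\varphi(x)/u_y(x)$, where $\varphi$ lists a basis of the span of $\mathcal U$. Proposition 4 therefore applies. Together with Equation 11, it gives $\Gamma(s)\ge cs^2\tau_d-C\Gamma(s)-o(n)$. Hence, uniformly in $s$,

$$\Gamma(s)\ge cs^2\tau_d-o(n).$$

Each $f(\cdot,y)$ is Lipschitz. Wherever it is differentiable, its derivative equals that of the smooth function attaining the minimum there. Thus $\bar f'(s)=\Gamma(s)/s$ almost everywhere. Integrating over $[s_0/2,s_0]$ and using Equation 10 gives $\bar f(s_0)\ge c\,\tau_d-o(n)$.

Changing one letter of $y$ changes $f(s_0,y)$ by at most $\frac12$. By the bounded differences inequality,

$$f(s_0,y)\ge\bar f(s_0)-\sqrt{n\log(2/\eta)}$$

outside a set of probability at most $\eta/2$. Finally, Jensen's inequality and $u_+^k\le1\{u>0\}$ give

$$\langle1\{u>0\}e^t\rangle_\mu\ge\langle1\{u>0\}e^{s_0t}\rangle_\mu^{1/s_0}\ge e^{f(s_0,y)/s_0}.\qquad∎$$

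### 6.3 The Converse

**Proof of the last inequality in Theorem 2:** Consider encoders with $\limsup d_n/n\le\delta$ and error probability $\epsilon_n\to0$. Let $\rho(x,y)$ be the probability that an independent item scores at least as high as $x$ on the query $y$. Given that $(x,y)$ is the correct pair, the probability of success is at most

$$\Big\langle\frac1{1+\mathrm{Bin}(M-1,\rho)}\Big\rangle\le\frac1{M\rho}.$$

The set $\mathcal A=\{\rho\le2/M\}$ therefore has $p^n$-probability at least $1-2\epsilon_n$.

For each $y$, the section of $\mathcal A$ is an upper level set of the score, and has $p^n(x)$-mass at most $2/M$. Subtracting a threshold that depends on $y$, we can write $\mathcal A=\{F>0\}$ with $F$ of rank at most $d=d_n+1$. In terms of the information density $\imath=\log\frac{p^n(x,y)}{p^n(x)p^n(y)}$, the bound on the sections gives

$$\langle1_{\mathcal A}\,e^{-\imath}\rangle_{p^n}\le2/M .\tag{12}$$

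Decompose $p^n$ by Proposition 1. The variance of $\imath$ is $O(n)$. By the inequalities of Markov and Chebyshev, for large $n$ a set of components of total weight at least $\frac12$ satisfies

$$\mu\nu(\mathcal A^c)\le8\epsilon_n,\qquad|\langle\imath\rangle_{\mu\nu}-nI[p]|\le n^{2/3}.$$

In such a component, write

$$\imath=\langle\imath\rangle_{\mu\nu}+a(x)+b(y)-t(x,y),$$

where $a$ and $b$ are sums of $n$ independent, bounded, centered terms. The sets $\mathcal X_0=\{|a|\le n^{2/3}\}$ and $\mathcal Y_0=\{|b|\le n^{2/3}\}$ have probability $1-o(1)$.

Apply Proposition 6 to $\mu$ and $\nu$ conditioned on these sets, and extend the functions in $\mathcal U$ by zero. Since $d=O(n)$ and $\epsilon_n\to0$, its two conclusions hold for the original $\mu,\nu$ with some $\eta=e^{-o(n)}$.

Proposition 7 now gives a subset of $\mathcal Y_0$, of probability at least $\eta/2$, on which

$$\big\langle1\{x\in\mathcal X_0,\ (x,y)\in\mathcal A\}\,e^{t(x,y)}\big\rangle_\mu\ge e^{c\tau_d-o(n)}.$$

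Hence $\langle1_{\mathcal A}e^{-\imath}\rangle_{\mu\nu}\ge\exp(-nI[p]+c\,\tau_d-o(n))$, uniformly over these components. Comparison with Equation 12 gives

$$\log M\le nI[p]-c\,\tau_{d_n+1}(p^n)+o(n).$$

Dividing by $n$ yields $R\le I[p]-c\,T(\delta)$. ∎

## 7. Discussion

### 7.1 Illustrative Sources

**Block features help.** Let $p(x,y)=(1+\theta xy)/4$ on $\{\pm1\}^2$, with $0<\theta<1$. Here $r=1$, and keeping a fraction $\delta$ of the letters gives $\delta I[p]$.

On a block of length $m$, put $u=m^{-1/2}\sum_ix_i$ and $v=m^{-1/2}\sum_iy_i$. Consider the one-feature score

$$F=-\tfrac12\log(1-\theta^2)+\frac{2\theta uv-\theta^2(u^2+v^2)}{2(1-\theta^2)}.$$

Its mean under $p^m$ is $-\frac12\log(1-\theta^2)$. Under independence, $\langle e^F\rangle\to1$ by the central limit theorem. Uniform integrability holds because $F\le\text{const}+(u^2+v^2)/4$ and $\langle e^{au^2}\rangle\le(1-2a)^{-1/2}$ for $0\le a<\frac12$. Equation 1 therefore gives

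$$\liminf_mI_1(p^m)\ge\sum_{j\ge1}\frac{\theta^{2j}}{2j}>\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)}=I[p].$$

By concavity, $\mathcal I(\delta)>\delta I[p]$ for all $0<\delta<1$. Block encoding thus improves the whole interior of the curve, although by Theorem 2 it cannot move the endpoint.

**Generic tables.** A generic positive table has $r=\min(|X|,|Y|)-1$. Indicators of the letters of the smaller alphabet, with one value omitted, then attain the optimal lossless dimension rate.

**Dependent letters.** Pass a Markov chain with positive initial and transition probabilities through a positive memoryless channel. The input distribution is absorbed into $A(x)$ in Equation 2. The loss is thus at least a constant times $rn-d$, where $r$ is the rank of the centered logarithm of the channel matrix.

**Zeros.** If $x=y$ is a uniform string, take an injective scalar $\phi$ and $q\propto e^{-\lambda(\phi(x)-\phi(y))^2}$. Letting $\lambda\to\infty$ shows that $\Delta_1=0$ for every length. Without positivity, the number of features need not grow at all.

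### 7.2 Relations to Other Results

The rank obstruction to exact representation is the softmax bottleneck of Yang et al. (2018). Ganea et al. (2019) discuss both its least-squares and its cross-entropy forms. Li et al. (2026) analyze spectral approximation of pointwise mutual information in $L^2$. Huang et al. (2019) relate KL divergence to singular values when the joint distribution as a whole is nearly independent.

The closest lower bound we know is that of Stuart and Wolf (2026). They obtain a positive KL error for a fixed rank-four example from a localized Eckart–Young argument and Pinsker's inequality. A bound that passes through total variation cannot exceed a constant. Theorem 1 gives a loss that grows with the number of missing features, and its order is optimal for independent pairs.

Our achievability argument is the standard one for mismatched decoding (Merhav et al., 1994; Csiszár and Narayan, 1995). That literature fixes the decoding metric, whereas our converse ranges over all block metrics of a given rank.

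Weller et al. (2025) and Bangachev et al. (2026) study the dimension needed to realize prescribed relevance patterns. Hatami et al. (2023) bound the sign-rank of gap Hamming distance, where every promised pair must be classified correctly. Theorem 2 permits errors, and locates the exact dimension rate at which the Shannon rate becomes attainable.

Several proof devices have earlier sources. Estimating a section of the cube by Šidák's inequality, and projecting a random vector onto it, come from discrepancy theory (Giannopoulos, 1997; Rothvoss, 2017). Equation 6 is an exchangeable-pair identity in the manner of Stein (1986). Proposition 6 combines the normalization of Forster (2002) with a search for a large biased rectangle, in the spirit of Lovett (2016).

## 8. Conclusions and Further Research

For a positive memoryless source on finite alphabets, the rank of the centered log-table is the number of features per letter needed to preserve the mutual information rate. It is also the number needed to retrieve at the Shannon rate by a dot product. Below this threshold, both losses are given by the discarded squared singular values, up to constants depending on the table.

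We have not determined the exact curves below the threshold, or whether $\mathcal I$ and $\mathcal R$ coincide there. Concavity makes $\mathcal I$ continuous for $\delta>0$, but we have not proved continuity at zero. The constants deteriorate with the alphabet size and the smallest entry, and for dependent letters we have only the lower bound on the loss. The dimension rate of a general table with zeros also remains open.
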